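# With a Linear Readout, Finite-Precision Nonlinear Encoders Cannot Beat PCA's Leading-Order Error in a Gaussian Pretraining Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pretraining–SFT–RL model of Patel, Lee, Confavreux and Saxe, a frozen PCA encoder of width $\rho D$, learned from $\alpha D$ Gaussian samples in dimension $D$, leaves a classification error of order $\alpha^{-1/2}$ that finetuning cannot remove. We ask whether a better encoder could lower it. We allow any pretraining algorithm and any nonlinear encoder of width $\kappa D$, with $\rho\le\kappa<1$, followed by the best linear readout. We require that features and readout weights have $D^{o(1)}$ bits. As $D\to\infty$ and then $\alpha\to\infty$, the error is at least
$$(1-o(1))\,\frac{\Delta\sqrt{1-\kappa}}{\pi(1-\Delta)}\,\alpha^{-1/2},$$
where $\Delta$ is the noise variance. A linear encoder attains this bound, and at $\kappa=\rho$ that encoder is PCA. The main tool is an analogue of the Eckart–Young theorem for the zero–one loss, valid for finite-precision features of high-dimensional Gaussian inputs. We show by example that nonlinear features can beat linear ones in three dimensions. We also prove that the exponent $1/2$, with a smaller constant, persists at unlimited precision and for any finetuning class of VC dimension at most $\kappa D$.

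## 1 Introduction

Solvable models explain a scaling law by computing it for one architecture. This leaves open whether the law belongs to the learning problem or to the architecture. The distinction matters when the law guides compute allocation, since a better architecture might save much of the pretraining budget.

Patel et al. [1] study a pipeline in which a linear autoencoder is pretrained on Gaussian data and frozen. A perceptron readout is then trained by supervised finetuning (SFT) and reinforcement learning (RL). They derive the error floor
$$e_B(\alpha)=\frac{\Delta\sqrt{1-\rho}}{\pi(1-\Delta)}\,\alpha^{-1/2}+O(\alpha^{-1})\tag{1}$$
from the information that the PCA projection discards.

A nonlinear encoder of the same width need discard almost nothing. With $O(\log D)$ bits per feature, it can store every coordinate of the input to polynomial accuracy. An argument based on lost information therefore cannot extend (1). Any obstruction must come from the geometry of the readout, and must hold for a loss that sees only the sign of the score.

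**Contributions.** We determine how far (1) can be improved by changing the encoder.

- We prove that, for high-dimensional Gaussian inputs and $D^{o(1)}$-bit features and weights, nonlinear encoders inherit the classification lower bounds of linear ones. The hypothesis is that the teacher is exponentially unlikely to lie near any fixed subspace of slightly more than the encoder's width (Theorem 1).
- Under the same precision limit, we find the optimal large-$\alpha$ error, including its constant, over all pretraining algorithms at each width $\kappa D$ with $\rho\le\kappa<1$ (Theorem 3).
- We show that the exponent in (1) cannot be improved by unlimited precision or by nonlinear heads, provided the finetuned class has VC dimension at most $\kappa D$ with $\kappa<1$ (Theorem 5).
- We construct a three-dimensional Gaussian task on which a nonlinear encoder beats every linear encoder of the same width by a constant factor (Proposition 6).

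## 2 Related Work

**Pretraining with PCA.** Linear autoencoders learn principal subspaces [2]. Njaradi et al. [3] optimize the width of a PCA encoder for downstream regression. Minimax bounds for subspace estimation [4] constrain procedures that output a subspace, whereas our encoders are arbitrary functions. Conde Mendes et al. [5] show that nonlinear autoencoders can beat PCA on data with structure that the covariance does not reveal.

**Dimension lower bounds for classification.** Under squared loss, the Eckart–Young theorem [6] identifies the best features. Kamath, Montasser and Srebro [7] introduced the corresponding notion of dimension for the zero–one loss and bounded it by counting sign matrices. For approximate sign-rank [8], Bindua et al. [9] prove a bound linear in the VC dimension, and an $\Omega(\sqrt{d/\log d})$ bound for large-margin halfspaces. These results allow unlimited precision and do not identify leading constants. We know of no earlier sharp trade-off between width and zero–one error for nonlinear features of Gaussian inputs. Theorem 5 localizes a packing argument of the kind used by Maiorov and Ratsaby [10].

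**Decompositions and inner products.** Decomposing a measure into well-behaved pieces at a small entropy cost is a theme of Austin [11] and Eldan [12]. We select pieces by an optimality condition like those of rate–distortion theory [13]. Chakrabarti and Regev [14] prove anti-concentration of inner products over large sets, and Jiang, Lee and Vempala [15] study a central limit theorem for inner products of log-concave vectors. Our vectors are arbitrary, and we need joint Gaussian limits. One step of our proof follows the contraction estimate of Nourdin, Peccati and Reinert [16].

## 3 Setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_p$ for the $L^p$ norm. We set $\operatorname{sgn}0=1$, assume all maps are measurable, and ignore the rounding of dimensions to integers.

### Pretraining

Fix $0<\rho,\Delta<1$. The signal subspace $S\subset\mathbb R^D$ is uniformly random of dimension $r=\rho D$, with projector $M_S$. The data covariance is
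$$\Sigma_S=M_S+\Delta(I-M_S).$$
A pretraining algorithm sees a matrix $X$ of $N=\alpha D$ independent samples from $\mathcal N(0,\Sigma_S)$. It outputs a class $\mathcal H_X$ of binary classifiers, namely those that finetuning may reach. The algorithm knows $\rho$ and $\Delta$ and has unlimited compute. Randomized algorithms are covered by conditioning on their seed.

Let $k=\kappa D$ and $\mathbb Z_b=\mathbb Z\cap[-2^b,2^b]$. A **$b$-bit encoder of width $k$** is any map $\phi_X:\mathbb R^D\to\mathbb Z_b^k$. With a linear readout it gives
$$\mathcal H_X=\{x\mapsto\operatorname{sgn}\langle\psi,\phi_X(x)\rangle:\ \psi\in\mathbb Z_b^k\}.$$
After rescaling, this includes every fixed floating-point format, with the inner product evaluated exactly.

### Finetuning

The teacher $w^*$ is uniform on the unit sphere of $S$, and is independent of $X$ given $S$. We grant finetuning the best classifier in the class and define the **error floor**
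$$\mathcal E=\mathbb E\inf_{h\in\mathcal H_X}\Pr_{x\sim\mathcal N(0,\Sigma_S)}\big(h(x)\ne\operatorname{sgn}\langle w^*,x\rangle\big).$$
A lower bound on $\mathcal E$ applies to every SFT and RL schedule within the class, whatever its budget or reward. Throughout,
$$\sigma=\frac{\Delta}{(1-\Delta)\sqrt\alpha}.$$

## 4 Linearizing an Encoder

Consider first isotropic inputs and a random unit teacher $a$. A linear encoder that retains the subspace $L$ has error $\pi^{-1}\arcsin\operatorname{dist}(a,L)$. The next theorem transfers this bound to nonlinear encoders.

**Theorem 1.** *Fix $\kappa,\tau\in(0,1)$ and $c>0$, and let $b\le D^{o(1)}$. Let $x\sim\mathcal N(0,I_D)$. Let the unit vector $a$ and the readout $\psi\in\mathbb Z_b^k$ have any joint law, independent of $x$. Suppose that*
$$\Pr\big(\operatorname{dist}(a,L)^2\le\tau\big)\le e^{-cD}\quad\text{for every subspace }L\text{ with }\dim L\le k+cD.\tag{2}$$
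*Then every map $\phi:\mathbb R^D\to\mathbb Z_b^k$ satisfies*
$$\Pr\big(\operatorname{sgn}\langle\psi,\phi(x)\rangle\ne\operatorname{sgn}\langle a,x\rangle\big)\ge\frac1\pi\arcsin\sqrt\tau-o(1).$$
*The term $o(1)$ is uniform in $\phi$ and in the law of $(a,\psi)$.*

### 4.1 Making the scores Gaussian

If the teacher's and the student's scores were jointly Gaussian, their correlation would determine the error, and Eckart–Young would bound that correlation. We show that this becomes true after conditioning on a variable that carries $o(D)$ nats. Write $\operatorname{ev}_j$ for the $j$th largest eigenvalue.

**Proposition 2.** *Let $Y\sim\mu_0$ and $Z\sim\nu_0$ be independent and finitely supported in the ball of radius $R\ge1$ in $\mathbb R^n$, where $\log R\le n^{o(1)}$. Let $\Pi_1,\Pi_2$ be orthogonal projectors, and put $T_i=Y^\top\Pi_iZ$. There are a finitely valued variable $\theta$ and random variables $T_1^*,T_2^*$ with the following properties.*

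1. *Given $\theta$, the vectors $Y,Z$ are independent with laws $\mu_\theta,\nu_\theta$, and*
$$\mathbb E\big[\mathrm{KL}(\mu_\theta\|\mu_0)+\mathrm{KL}(\nu_\theta\|\nu_0)\big]=o(n).$$
2. *$\mathbb E(T_i^*-T_i)^2=O(1/n)$.*
3. *Given $\theta$, let $(T_1^\circ,T_2^\circ)$ be Gaussian with the same mean and covariance as $(T_1^*,T_2^*)$. The two conditional joint distribution functions differ by $o(1)$, uniformly in $\theta$ and in their arguments.*
4. *If $C,C'$ are the covariances of $\mu_\theta,\nu_\theta$, then*
$$\operatorname{Var}(T_1^\circ\mid T_2^\circ,\theta)\ge\sum_{j>\operatorname{rank}\Pi_2}\operatorname{ev}_j(\Pi_1C\Pi_1C').$$

We choose the decomposition that minimizes a log-determinant potential plus an entropy penalty. Optimality forces each whitened piece to satisfy a Hanson–Wright inequality (Appendix B). That inequality implies a central limit theorem for bilinear forms (Appendix A). Precision enters through the range of the potential. Theorem 1 is deduced in Appendix C.

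## 5 Results

**PCA attains the optimal constant.**

**Theorem 3.** *Fix $\rho\le\kappa<1$ and $\delta\in(0,1)$. There is $\alpha_0=\alpha_0(\rho,\Delta,\kappa,\delta)$ such that the following hold for each fixed $\alpha\ge\alpha_0$.*

*(a) If $b\le D^{o(1)}$, every pretraining algorithm that outputs a $b$-bit encoder of width $\kappa D$ with a linear readout has*
$$\liminf_{D\to\infty}\mathcal E\ge(1-\delta)\frac{\sqrt{1-\kappa}}{\pi}\,\sigma.$$

*(b) If $b\ge2\log_2D$, a rounded linear encoder achieves*
$$\limsup_{D\to\infty}\mathcal E\le(1+\delta)\frac{\sqrt{1-\kappa}}{\pi}\,\sigma.$$
*It keeps the top $\rho D$ principal components and $(\kappa-\rho)D$ random further directions.*

At $\kappa=\rho$ this is the leading term of (1). To leading order, widening the encoder to $\kappa D$ has the same effect on the floor as multiplying the pretraining data by $(1-\rho)/(1-\kappa)$.

Theorem 1 does not apply directly, because the test input and the teacher both depend on the unknown $S$. Appendix D handles this by resampling only the teacher's direction from its posterior. The resampled teacher is spread over all $D$ dimensions, while the input law barely changes.

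**Isotropic tasks have an exact width–error curve.**

**Corollary 4.** *Let $x\sim\mathcal N(0,I_D)$, let the teacher be uniform on the sphere, and let $2\log_2D\le b\le D^{o(1)}$. For fixed $0<\kappa<1$, the least average error of a $b$-bit encoder of width $\kappa D$ with a linear readout converges to $\pi^{-1}\arccos\sqrt\kappa$.*

**The exponent survives unlimited precision and nonlinear heads.**

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. Fix $0<\kappa<1$, and let $\alpha$ be fixed and sufficiently large in terms of $\rho,\Delta,\kappa$. Every pretraining algorithm whose output $\mathcal H_X$ has VC dimension at most $\kappa D$ satisfies*
$$\liminf_{D\to\infty}\mathcal E\ge e^{-C_0/(1-\kappa)}\,\sigma.$$

This covers real-valued encoders of width $\kappa D$ with real linear readouts. The condition $\kappa<1$ cannot be dropped, since the class of all homogeneous halfspaces has VC dimension $D$ and floor zero.

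**Nonlinear encoders can win in low dimension.**

**Proposition 6.** *Let $x\sim\mathcal N(0,I_3)$, and let the teacher be proportional to $(\cos\varphi,\sin\varphi,sv)$, where $\varphi$ is a uniform angle and $v$ is an independent uniform sign. There is $c_0>0$ such that, for all small $s>0$, some nonlinear encoder into $\mathbb R^2$ with a linear readout has average error at most $1-c_0$ times that of every linear encoder into $\mathbb R^2$.*

Thus linear encoders are not exactly optimal in every dimension, as they are under squared loss. The construction is in Appendix E.

## 6 Discussion

The floor found in [1] does not depend, at leading order, on their choice of a linear autoencoder. At finite precision and with a linear readout, no encoder of the same width improves its constant. Improving its exponent requires a finetuning class whose VC dimension is not bounded by any fixed fraction $\kappa<1$ of $D$.

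**Limitations.** The sharp constant needs $D^{o(1)}$-bit precision and a linear readout. At unlimited precision we prove only Theorem 5, whose constant we do not expect to be tight. Theorem 3 concerns the leading term as $\alpha\to\infty$ and does not assert that PCA is exactly optimal at finite $\alpha$. The inputs are Gaussian, and we give no convergence rate in $D$. We bound the floor and do not address the time needed to reach it.

## Appendix A: A Central Limit Theorem for Bilinear Forms

Let $G,G'$ be independent standard Gaussian vectors in $\mathbb R^n$, with law $\gamma$. For $\Lambda\ge1$, call $U\in\mathbb R^n$ **$\Lambda$-regular** if it has mean zero and identity covariance, and
$$\mathbb Ee^{\langle v,U\rangle}\le e^{\Lambda|v|^2},\qquad \mathbb Ee^{U^\top BU-\operatorname{Tr}B}\le e^{\Lambda\|B\|^2}\tag{3}$$
for all vectors $v$ and all symmetric $B$ with $\|B\|_{\rm op}\le1/\Lambda$. In this appendix $\Lambda=n^{o(1)}$. The symbol $\lesssim$ hides factors $n^{o(1)}$ that may depend on fixed degrees and exponents.

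Let $H_q(u)$ be the Hermite tensor of order $q$, so that $H_1(u)=u$ and $H_2(u)=uu^\top-I$. We use the following standard facts [17], for symmetric tensors $W,P,P'$ of the appropriate orders.

- We have $\mathbb EH_q(v+G)=v^{\otimes q}$ and $\mathbb E\langle W,H_q(G)\rangle^2=q!\|W\|^2$. All $L^p$ norms, $1\le p<\infty$, of a Gaussian polynomial of fixed degree are comparable, uniformly in $n$.
- Let $\otimes_s$ contract $s$ pairs of indices. Then $\|P\otimes_sP'\|\le\|P\|\|P'\|$, and
$$\langle P,H_i\rangle\langle P',H_j\rangle=\sum_{s\ge0}s!\binom is\binom js\langle P\otimes_sP',H_{i+j-2s}\rangle.\tag{4}$$
- Let $\operatorname{tr}$ contract two indices of one tensor. There are constants $\beta_{q,l}$, with $\beta_{q,0}=1$, such that
$$\langle W,H_q(u)\rangle=\sum_l(-1)^l\beta_{q,l}\langle\operatorname{tr}^lW,u^{\otimes(q-2l)}\rangle,\qquad\langle W,u^{\otimes q}\rangle=\sum_l\beta_{q,l}\langle\operatorname{tr}^lW,H_{q-2l}(u)\rangle.\tag{5}$$

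**Lemma 7.** *For each $q\ge1$ there is $c_q>0$ such that, for every $\Lambda$-regular $U$ and every fixed $p\in(1,\infty)$,*
$$\sup_{\|W\|=1}\|\langle W,H_q(U)\rangle\|_p\lesssim n^{q/4-c_q}.$$

*Proof.* For $q=1,2$ the left side is $\lesssim1$ by (3), so take $c_1=c_2=1/4$. Let $q\ge3$, and assume the claim for lower orders.

*Step 1: a noisy observation.* Put $t=1/(\Lambda\sqrt n)$ and $z=\sqrt t\,U+G$. Let $\varrho$ be the density of $z$ with respect to $\gamma$, and let $U'$ be an independent copy of $U$. By (3),
$$\mathbb E_\gamma\varrho^2=\mathbb Ee^{t\langle U,U'\rangle}\le\mathbb Ee^{\Lambda t^2|U|^2}\le e^2.$$
Hence every function $f$ satisfies
$$\|f(z)\|_p\le e\,\|f(G)\|_{2p}.\tag{6}$$
Since $\mathbb E[H_j(z)\mid U]=t^{j/2}U^{\otimes j}$, Jensen's inequality gives the crude bound
$$\|\langle P,U^{\otimes j}\rangle\|_p\lesssim n^{j/4}\|P\|.\tag{7}$$

*Step 2: quadratic forms that depend on $z$.* Let $B(z)$ be any function with values in the symmetric matrices. Define
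$$\omega=n^{1/4}\|B(z)\|+n^{1/2}\|B(z)\|_{\rm op},\qquad\xi=\langle B(z),H_2(U)\rangle/\omega,$$
with $0/0=0$. We claim that $\|\xi\|_p\lesssim1$.

Let $\mathbb Q$ be the law under which $z\sim\gamma$ is independent of $U$. The true law of $(U,z)$ has a density with respect to $\mathbb Q$ whose second moment is $\mathbb Ee^{t|U|^2}\le e^{2\sqrt n}$. Applying (3) to $\pm\sqrt nB(z)/(\Lambda\omega)$ gives $\mathbb E_{\mathbb Q}e^{\sqrt n|\xi|/\Lambda}\le2e^{\sqrt n}$. By Cauchy–Schwarz,
$$\mathbb Ee^{\sqrt n|\xi|/(2\Lambda)}\le2e^{3\sqrt n/2}.$$
Jensen's inequality now gives $\mathbb Ee^{|\xi|/(2\Lambda)}\le2e^{3/2}$, which proves the claim.

*Step 3: tensors with small flattenings.* For symmetric $W$ of order $q$, let $F=F(W)\le\|W\|$ be the supremum of $\langle W,P\otimes P'\rangle$ over unit tensors $P,P'$ whose orders are positive and sum to $q$. Then $\|W\otimes_sW\|\le F\|W\|$ for $1\le s\le q-1$.

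Let $B(z)$ be the contraction of $W$ with $H_{q-2}(z)$. Then $\mathbb E\|B(G)\|^2=(q-2)!\|W\|^2$. By (4), the matrix $B(G)^2$ is a sum of Hermite polynomials whose coefficient tensors are constant multiples of $W\otimes_sW$, with $1\le s\le q-1$. Therefore
$$\mathbb E\operatorname{Tr}B(G)^4\lesssim F^2\|W\|^2.$$
Using $\|B\|_{\rm op}^4\le\operatorname{Tr}B^4$, comparability of Gaussian norms, and (6), we obtain
$$\|\omega\|_{2p}\lesssim n^{1/4}\|W\|+n^{1/2}\sqrt{F\|W\|}.$$
Step 2 and Cauchy–Schwarz now bound the $L^p$ norm of
$$\langle W,H_2(U)\otimes U^{\otimes(q-2)}\rangle=t^{-(q-2)/2}\,\mathbb E[\xi\omega\mid U].$$

By (5), this expression differs from $\langle W,H_q(U)\rangle$ by a fixed combination of terms $\langle\operatorname{tr}^lW,U^{\otimes(q-2l)}\rangle$ with $l\ge1$. As $q\ge3$, we have $\|\operatorname{tr}W\|\le\sqrt nF$, and hence $\|\operatorname{tr}^lW\|\le n^{l/2}F$. By (7), each such term has $L^p$ norm $\lesssim n^{q/4}F$. Altogether,
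$$\|\langle W,H_q(U)\rangle\|_p\lesssim n^{q/4}\Big(n^{-1/4}\|W\|+\sqrt{F(W)\|W\|}\Big).\tag{8}$$

*Step 4: duality.* It suffices to bound $\|W\|$ for $W=\mathbb E[fH_q(U)]$, where $\|f\|_{p/(p-1)}\le1$. Let $c=\min_{j<q}c_j\le1/4$.

In the definition of $F(W)$ we may take $P,P'$ symmetric. By (4), $\langle P\otimes P',H_q\rangle$ equals $\langle P,H_i\rangle\langle P',H_{q-i}\rangle$ minus terms of order at most $q-2$. Hölder's inequality and the induction hypothesis give
$$F(W)\lesssim n^{q/4-2c}+n^{(q-2)/4}\lesssim n^{q/4-2c}.$$
Now (8) yields
$$\|W\|^2=\mathbb E[f\langle W,H_q(U)\rangle]\lesssim n^{q/4-1/4}\|W\|+n^{3q/8-c}\|W\|^{1/2}.$$
Thus $\|W\|\lesssim n^{q/4-2c/3}$, and we take $c_q=2c/3$. ∎

**Lemma 8.** *Let $U,V$ be independent and $\Lambda$-regular. If $\|B\|_{\rm op}\le n^{-1/2+o(1)}$ and $\|B\|\to s<\infty$, then $U^\top BV$ converges in law to $\mathcal N(0,s^2)$.*

*Proof.* Fix $q$. By (5) and Lemma 7, there is $c>0$ with
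$$\|\mathbb EU^{\otimes q}-\mathbb EG^{\otimes q}\|\lesssim n^{q/4-c},\qquad\|\mathbb EG^{\otimes q}\|\lesssim n^{q/4}.$$
The same holds for $V$. Since $\mathbb E(U^\top BV)^q=\langle\mathbb EU^{\otimes q},B^{\otimes q}\,\mathbb EV^{\otimes q}\rangle$, we get
$$\big|\mathbb E(U^\top BV)^q-\mathbb E(G^\top BG')^q\big|\lesssim\|B\|_{\rm op}^q\,n^{q/2-c}\to0.$$
In singular-vector coordinates, $G^\top BG'$ is a sum of independent products of standard normals, with weights tending uniformly to zero. Its moments therefore converge to those of $\mathcal N(0,s^2)$. The method of moments completes the proof. ∎

## Appendix B: Proof of Proposition 2

### B.1 Choosing the decomposition

Put $\eta=(nR)^{-2}$, $\ell=\log(nR)$ and $\lambda=\ell^2=n^{o(1)}$. For laws $\mu,\nu$ on the supports of $\mu_0,\nu_0$, let $C,C'$ be their covariances, and set
$$Q_i=\Pi_i\,\mathbb E_\nu[ZZ^\top]\,\Pi_i,\qquad Q_i'=\Pi_i\,\mathbb E_\mu[YY^\top]\,\Pi_i.$$
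Define
$$\Phi(\mu,\nu)=\log\det(C+\eta I)+\log\det(C'+\eta I)+n\sum_{i=1}^2\Big[\log\big(\tfrac1n+\operatorname{Tr}CQ_i\big)+\log\big(\tfrac1n+\operatorname{Tr}C'Q_i'\big)\Big].$$
Covariance is matrix-concave in the law. Hence each of the six terms is smooth, concave in $\mu$ for fixed $\nu$, and concave in $\nu$ for fixed $\mu$. The range of $\Phi$ has length $O(n\ell)$.

Among finite decompositions $\mu_0\otimes\nu_0=\sum_\theta\pi_\theta\,\mu_\theta\otimes\nu_\theta$ with positive weights, minimize the average of
$$\Psi(\mu,\nu)=\Phi(\mu,\nu)+\lambda\,\mathrm{KL}(\mu\|\mu_0)+\lambda\,\mathrm{KL}(\nu\|\nu_0).$$
A minimizer exists because the set of points $(\mu\otimes\nu,\Psi(\mu,\nu))$ is compact and finite-dimensional, so its convex hull is compact. Comparison with the trivial decomposition bounds the average KL cost by $O(n\ell/\lambda)=o(n)$. This proves part 1.

Fix a piece $(\mu,\nu)$ and a law $\mu'\ll\mu$, and suppress $\nu$ from the notation. For small $t>0$ we can split $\mu=t\mu'+(1-t)\mu_t$, with $\mu_t$ a probability law. This split cannot lower the objective. Letting $t\to0$ gives
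$$\Psi(\mu)+\partial\Psi(\mu)[\mu'-\mu]\le\Psi(\mu').$$
The function $\mathrm{KL}(\cdot\|\mu_0)$ exceeds its tangent at $\mu$ by exactly $\mathrm{KL}(\mu'\|\mu)$. Each term $F$ of $\Phi$ lies below its tangent. Consequently each term separately satisfies
$$F(\mu)+\partial F(\mu)[\mu'-\mu]-F(\mu')\le\lambda\,\mathrm{KL}(\mu'\|\mu).\tag{9}$$
The same holds with the roles of $\mu$ and $\nu$ exchanged. In the rest of this appendix, moments are taken within the fixed piece.

### B.2 Each piece is regular

Let $A=C+\eta I$ and $\Gamma=\sqrt\eta A^{-1/2}$, so that $\|\Gamma\|_{\rm op}\le1$. Put
$$U_0=A^{-1/2}(Y-\mathbb E_\mu Y),\qquad U=U_0+\Gamma G.$$
Under $\mu$, the vector $U$ has mean zero and identity covariance. Suppose that under $\mu'$ it has mean $m$ and covariance $C_*$. For $F=\log\det(C+\eta I)$, the left side of (9) equals
$$|m|^2+\operatorname{Tr}C_*-n-\log\det C_*=2\,\mathrm{KL}(\mathcal N(m,C_*)\|\gamma).$$

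Let $f$ be a polynomial of degree at most two. Its expectation depends only on the mean and covariance, so the Gibbs variational principle gives
$$\mathbb E_{\mu'}f(U)\le\tfrac\lambda2\,\mathrm{KL}(\mu'\|\mu)+\log\mathbb Ee^{f(G)}.$$
Optimizing over $\mu'$, we obtain
$$\log\mathbb E_\mu\exp\big(\tfrac2\lambda\mathbb E[f(U)\mid Y]\big)\le\tfrac2\lambda\log\mathbb Ee^{f(G)}.$$
Recall that $\log\mathbb Ee^{G^\top BG-\operatorname{Tr}B}\le2\|B\|^2$ for symmetric $B$ with $\|B\|_{\rm op}\le1/4$. Linear and quadratic choices of $f$ therefore give
$$\mathbb Ee^{\langle v,U_0\rangle}\le e^{\lambda|v|^2/4},\qquad\mathbb Ee^{U_0^\top BU_0-\mathbb EU_0^\top BU_0}\le e^{\lambda\|B\|^2}\quad\big(\|B\|_{\rm op}\le\tfrac1{2\lambda}\big).$$
The first bound also gives
$$\mathbb Ee^{2U_0^\top B\Gamma G}\le\mathbb Ee^{\lambda|B\Gamma G|^2}\le e^{2\lambda\|B\|^2}\quad\big(\lambda\|B\|_{\rm op}^2\le\tfrac14\big).$$
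Expand $U^\top BU$ into its three terms and apply Hölder's inequality. This shows that $U$ is $15\lambda$-regular. So is the vector $V$ built in the same way from $Z$, $A'=C'+\eta I$ and $G'$.

### B.3 Each score is spread over many directions

Take $F=n\log(\frac1n+\operatorname{Tr}CQ_i)$ in (9). If $\mu'$ shifts the mean of $Y$ by $d$, the left side is at least
$$\frac{n\,d^\top Q_id}{\frac1n+\operatorname{Tr}CQ_i}.$$
Choose $d\mu'/d\mu=1+t\langle v,Y-\mathbb E_\mu Y\rangle$. Then $d=tCv$ and $\mathrm{KL}(\mu'\|\mu)=\frac{t^2}2v^\top Cv+o(t^2)$. Since $\operatorname{Tr}CQ_i=\mathbb E\operatorname{Var}(T_i\mid Z)\le\operatorname{Var}T_i$, letting $t\to0$ yields
$$\|C^{1/2}Q_iC^{1/2}\|_{\rm op}\le\frac{\lambda}{2n}\Big(\frac1n+\operatorname{Var}T_i\Big).\tag{10}$$

With independent standard normals $g_1,g_2$, define
$$T_i^*=(Y+\sqrt\eta G)^\top\Pi_i(Z+\sqrt\eta G')+g_i/\sqrt n.$$
Then $\mathbb E(T_i^*-T_i)^2\le2\eta R^2+\eta^2n+1/n$, which proves part 2.

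Let $s_i^2=\operatorname{Var}T_i^*\ge\frac1n+\operatorname{Var}T_i$. We have the orthogonal expansion
$$\frac{T_i^*-\mathbb ET_i^*}{s_i}=\langle p_i,U\rangle+\langle p_i',V\rangle+U^\top B_iV+\frac{g_i}{s_i\sqrt n},\qquad B_i=\frac{A^{1/2}\Pi_iA'^{1/2}}{s_i}.\tag{11}$$
Here $\|B_i\|\le1$, and
$$p_ip_i^\top+B_iB_i^\top=A^{1/2}(Q_i+\eta\Pi_i)A^{1/2}/s_i^2.$$
The terms involving $\eta$ add at most $3\eta R^2=3/n^2$ to the operator norm in (10). Hence $|p_i|^2$ and $\|B_i\|_{\rm op}^2$ are $O(\lambda/n)$. By symmetry, so is $|p_i'|^2$.

Take any sequence of pieces, and pass to a subsequence along which all $\langle B_i,B_j\rangle$ converge. The linear terms in (11) vanish in $L^2$. Lemma 8 applies to every fixed linear combination of $B_1$ and $B_2$. Thus the standardized pair converges to the Gaussian with its limiting covariance. That Gaussian has standard normal marginals, so its joint distribution function is continuous and the convergence is uniform. This proves part 3.

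Finally, by orthogonality in (11),
$$\operatorname{Var}(T_1^\circ\mid T_2^\circ)=\min_t\operatorname{Var}(T_1^*-tT_2^*)\ge\min_t\|A^{1/2}(\Pi_1-t\Pi_2)A'^{1/2}\|^2.$$
By Eckart–Young, this is at least $\sum_{j>\operatorname{rank}\Pi_2}\operatorname{ev}_j(\Pi_1A\Pi_1A')$. The eigenvalues of a product of two positive semidefinite matrices are monotone in each factor, so part 4 follows. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 4

Round $a$ to a finitely valued $\hat a$ with $|\hat a-a|\le D^{-2}$. Round $x$ to a finitely valued $\hat x$ with $|\hat x-x|\le1/D$ when $|x|\le D$, and $\hat x=0$ otherwise. Apply Proposition 2 with $n=D+k$ to
$$Y=(\hat a,\psi),\qquad Z=(\hat x,\phi(x)),$$
where $\Pi_1,\Pi_2$ project onto the two blocks. Then $T_1-\langle a,x\rangle\to0$ in probability, and $T_2=\langle\psi,\phi(x)\rangle$ is an integer.

By Markov's inequality, there is a set of *good* values of $\theta$, of probability $1-o(1)$, on which both KL divergences are uniformly $o(D)$. For any event $\mathcal A$,
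$$\mu_\theta(\mathcal A)\le\frac{\mathrm{KL}(\mu_\theta\|\mu_0)+\log2}{\log(1/\mu_0(\mathcal A))},$$
and likewise for $\nu_\theta$. So an exponentially unlikely event for $Y$, or for $Z$, has probability $o(1)$ given a good $\theta$.

**The residual variance.** Fix $0<\tau'<\tau$, and choose $\epsilon>0$ with $(1-\epsilon)\tau>\tau'$. Put $j=cD/2$. For a good $\theta$, let $C_a,C_x$ be the conditional covariances of $\hat a,\hat x$.

For large $D$, the matrix $C_x$ has fewer than $j$ eigenvalues below $1-\epsilon$. Otherwise some rank-$j$ projector $P$ and some vector $m$ would satisfy $\mathbb E[|P(\hat x-m)|^2\mid\theta]\le(1-\epsilon)j$. The event
$$|P(\hat x-m)|^2\le(1-\epsilon/2)j$$
would then have conditional probability at least $\epsilon/2$. But its unconditional probability is $e^{-\Omega(D)}$, uniformly in $P$ and $m$, by Anderson's inequality and chi-square tail bounds.

Eigenvalue interlacing now gives $\operatorname{ev}_i(C_aC_x)\ge(1-\epsilon)\operatorname{ev}_{i+j}(C_a)$. Let $L$ be spanned by the conditional mean of $\hat a$ and the top $k+j$ eigenvectors of $C_a$. Then $\dim L\le k+cD$. By part 4 of Proposition 2 and by (2),
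$$\operatorname{Var}(T_1^\circ\mid T_2^\circ,\theta)\ge(1-\epsilon)\,\mathbb E[\operatorname{dist}(\hat a,L)^2\mid\theta]\ge(1-\epsilon)\tau-o(1)>\tau'.\tag{12}$$

**The error.** The variable $\langle a,x\rangle$ is exactly standard normal, and $T_2$ is an integer. Parts 2 and 3 therefore show that $T_1^\circ$ converges in law to $\mathcal N(0,1)$, and that the classification error equals
$$\Pr\big(\operatorname{sgn}T_1^\circ\ne\operatorname{sgn}(T_2^\circ+\tfrac12)\big)+o(1).$$
Both statements remain true after conditioning on $\theta$ being good.

Under that conditioning, (12) lets us write $T_1^\circ=T_0+\sqrt{\tau'}\,g$, where $g$ is standard normal and independent of $(T_0,T_2^\circ,\theta)$. Dividing characteristic functions shows that $T_0$ converges in law to $\mathcal N(0,1-\tau')$. No predictor based on $(T_0,T_2^\circ,\theta)$ does better than $\operatorname{sgn}T_0$. So the error is at least
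$$\Pr\big(\sqrt{\tau'}g>|T_0|\big)-o(1)=\frac1\pi\arcsin\sqrt{\tau'}-o(1).$$
Let $\tau'\uparrow\tau$. The argument applies to every sequence of encoders and laws, which gives the stated uniformity. ∎

**Proof of Corollary 4.** A uniform unit vector satisfies (2) for each $\tau<1-\kappa$ and some $c>0$, by concentration of its projection onto $L^\perp$. This gives the lower bound. For the upper bound, keep the first $k$ coordinates of the input and of the teacher, and round as in Appendix D.3. ∎

## Appendix D: From Pretraining to a Fixed Input Distribution

In this appendix, implied constants may depend on $\rho$ and $\Delta$. The symbol $o(1)$ refers to $D\to\infty$ at fixed $\alpha$.

### D.1 Resampling the teacher

**Lemma 9.** *For all large $\alpha$, there is a random unit vector $a$, jointly distributed with $(S,X)$, such that the following hold with $\epsilon_\alpha=O(\alpha^{-3/10})$.*

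*(i) For any pretraining algorithm, define*
$$\mathcal E_0=\mathbb E\inf_{h\in\mathcal H_X}\Pr_{x\sim\mathcal N(0,I)}\big(h(\Sigma_S^{1/2}x)\ne\operatorname{sgn}\langle a,x\rangle\big).$$
*Then $\mathcal E_0\le\mathcal E+O(\alpha^{-2/5})\sqrt{\mathcal E}+o(1)$.*

*(ii) For $(S,X)$ outside an event of probability $o(1)$, there is a Gaussian vector $y\sim\mathcal N(0,\Xi)$ with*
$$\frac{(1-\epsilon_\alpha)\sigma^2}{D}I\preceq\Xi\preceq\frac2rI,\qquad|\operatorname{Tr}\Xi-1|\le\epsilon_\alpha,$$
*such that every set $\mathcal A=-\mathcal A$ of unit vectors satisfies*
$$\Pr(a\in\mathcal A\mid S,X)\le e^{-D}+e^{\epsilon_\alpha D}\Pr(y/|y|\in\mathcal A).\tag{13}$$

*Proof.* Write $u=w^*$, $S_0=S\cap u^\perp$ and $\hat\Sigma=X^\top X/N$. Given $(S_0,X)$, the law of $u$ on the unit sphere of $S_0^\perp$ has density proportional to
$$\exp\Big(\frac{N(1-\Delta)}{2\Delta}\,u^\top\hat\Sigma u\Big).$$
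Draw a conditionally independent vector $w$ from this posterior, and let $S'=S_0\oplus\mathbb Rw$. Then $(S',w,X)$ has the same law as $(S,u,X)$. This is the Nishimori identity [18]. Set
$$a=\Sigma_S^{1/2}w\big/|\Sigma_S^{1/2}w|,$$
and write $w=\pm(u+\xi)/\sqrt{1+|\xi|^2}$ with $\xi\in S^\perp$.

Let $\mathsf E=\hat\Sigma-\Sigma_S$. With probability $1-o(1)$ we have $\|\mathsf E\|_{\rm op}\le4\alpha^{-1/2}$. Fix such a pair $(S,X)$. The vector $u$ is still uniform on the sphere of $S$.

*Localization.* Put $\beta=\alpha^{-2/5}$ and $\vartheta=\arctan|\xi|$. Then
$$w^\top\hat\Sigma w-u^\top\hat\Sigma u=-(1-\Delta)\sin^2\vartheta+\operatorname{Tr}\mathsf E(ww^\top-uu^\top).\tag{14}$$
The last term has absolute value at most $8\alpha^{-1/2}\sin\vartheta$. So (14) is at most $-\Omega(\beta^2)$ when $|\xi|>\beta$. It is at least $-9/\alpha$ on the cap $\sin\vartheta\le\alpha^{-1/2}$, whose uniform measure is $e^{-O(D\log\alpha)}$. Therefore, for large $\alpha$,
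$$\Pr(|\xi|>\beta\mid S,X,u)\le e^{-\Omega(D\alpha^{1/5})+O(D\log\alpha)}\le e^{-D}.$$

*Proof of (i).* Let $\mathbb P_S=\mathcal N(0,\Sigma_S)$. If $|\xi|\le\beta$, then $\|\Sigma_S-\Sigma_{S'}\|\le\sqrt2\beta$, and so $\chi^2(\mathbb P_S\|\mathbb P_{S'})=O(\beta^2)$. By Cauchy–Schwarz, every event $\mathcal B$ satisfies
$$\mathbb P_S(\mathcal B)\le\mathbb P_{S'}(\mathcal B)+O(\beta)\sqrt{\mathbb P_{S'}(\mathcal B)}.$$
Apply this to the set on which $h$ disagrees with the teacher $w$. Take the infimum over $h$, average, and use Jensen's inequality. The averaged infimum is $\mathcal E_0$ under $\mathbb P_S$ and $\mathcal E$ under $\mathbb P_{S'}$.

*Proof of (ii).* Let $K=(I-M_S)\mathsf EM_S/(1-\Delta)$, so that $\|K\|_{\rm op}=O(\alpha^{-1/2})$. On the ball $|\xi|\le\beta$, the quantity (14) equals
$$-(1-\Delta)\big(|\xi-Ku|^2-|Ku|^2\big)+O(\alpha^{-1/2}\beta^2+\beta^4).$$
The uniform measure has density proportional to $(1+|\xi|^2)^{-(D-r+1)/2}$ in the coordinate $\xi$, and this factor is $e^{O(D\beta^2)}$ on the ball.

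Hence, on the ball, the density of $\xi$ is proportional, up to factors $e^{O(D\alpha^{-3/10})}$, to that of
$$\mathcal N\Big(Ku,\ \frac{\Delta}{(1-\Delta)^2N}I_{S^\perp}\Big).$$
This Gaussian gives the ball mass at least $1/2$. So on the ball the density of $\xi$ is at most $e^{O(D\alpha^{-3/10})}$ times the Gaussian density.

The vector $a$ is parallel to $u+\sqrt\Delta\,\xi$. Under the Gaussian law for $\xi$, the latter equals
$$y'=(I+\sqrt\Delta K)\big(u+\sigma g/\sqrt D\big),$$
where $g$ is standard Gaussian on $S^\perp$. Define $y$ by the same formula, with $u$ replaced by $\tilde u\sim\mathcal N(0,M_S/r)$. Its covariance $\Xi$ satisfies the stated bounds.

It remains to compare the directions of $y'$ and $y$. The event $|\tilde u|\in[1-1/D,1]$ has probability at least $1/D$ for large $D$. Given $|\tilde u|$ in this range, $y/|\tilde u|$ has the law of $y'$ with $\sigma$ replaced by $\sigma/|\tilde u|$. The original noise density is at most $|\tilde u|^{-D}\le4$ times the widened one. Thus
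$$\Pr(y'/|y'|\in\mathcal A)\le4D\,\Pr(y/|y|\in\mathcal A),$$
which proves (13). ∎

### D.2 Proof of Theorem 3(a)

Put $\tau=(1-\delta)(1-\kappa)\sigma^2$. By Gaussian concentration and the bounds on $\Xi$, there is $c\in(0,1/2)$, depending only on $\delta,\rho,\kappa$, with the following property for all large $\alpha$. For each subspace $L$ of dimension at most $k+cD$, with probability at least $1-e^{-3cD}$,
$$|y|^2\le1+\delta/4,\qquad\operatorname{dist}(y,L)^2\ge(1-\delta/2)(1-\kappa)\sigma^2.$$
On this event, $\operatorname{dist}(y/|y|,L)^2>\tau$. Once $\epsilon_\alpha<c$, inequality (13) shows that $a$ satisfies (2) conditionally on $(S,X)$.

Apply Theorem 1 to the encoder $\phi_X\circ\Sigma_S^{1/2}$, with $\psi$ the best readout for $a$. This gives $\mathcal E_0\ge\sqrt\tau/\pi-o(1)$.

If $\mathcal E>\sigma$, there is nothing to prove. Otherwise Lemma 9(i) gives
$$\mathcal E\ge\frac{\sqrt{(1-\delta)(1-\kappa)}}{\pi}\,\sigma-O(\alpha^{-13/20})-o(1).$$
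Since $\sigma$ has order $\alpha^{-1/2}$, the claim follows for large $\alpha$. ∎

### D.3 Proof of Theorem 3(b)

Let $P$ project onto the top $r$ eigenvectors of $\hat\Sigma$. As in [1], first-order perturbation of a separated spectral projector gives $\|P-M_S-K-K^\top\|_{\rm op}=O(1/\alpha)$ with probability $1-o(1)$. Also $\mathbb E\|K\|^2=r(D-r)\Delta/((1-\Delta)^2N)$. Hence
$$\mathbb E|(I-P)w^*|^2=\frac{(1-\rho)\Delta}{(1-\Delta)^2\alpha}+O(\alpha^{-3/2})+o(1).$$

Let $\Pi$ project onto a uniformly random $(D-k)$-dimensional subspace of $\ker P$. Encode $x$ by the coordinates of $(I-\Pi)x$ in an orthonormal basis of $\ker\Pi$, and use the readout $(I-\Pi)w^*$. The error is at most $\pi^{-1}\arcsin d$, where $d=|\Sigma_S^{1/2}\Pi w^*|$. Since $P\Pi=0$, with probability $1-o(1)$,
$$d^2\le\big(\Delta+\|P-M_S\|_{\rm op}^2\big)|\Pi w^*|^2=O(1/\alpha).$$
Moreover,
$$\mathbb E|\Pi w^*|^2=\frac{1-\kappa}{1-\rho}\,\mathbb E|(I-P)w^*|^2.$$
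Jensen's inequality bounds the average error by $(1+O(\alpha^{-1/2}))\sqrt{1-\kappa}\,\sigma/\pi+o(1)$.

Finally, multiply the features and the readout by $D$, round to integers, and clip to $[-D^2,D^2]$. After division by $D^2$, the score changes by $o(1)$ in probability. The original score is Gaussian with variance bounded away from zero with probability $1-o(1)$, so the error changes by $o(1)$. ∎

### D.4 Proof of Theorem 5

We use Haussler's theorem [19]: under any probability measure, a class of VC dimension at most $k$ is covered by $e(k+1)(2e/\varepsilon)^k$ balls of disagreement radius $\varepsilon$.

Fix $(S,X)$ as in Lemma 9(ii), and work in whitened coordinates. Write $y=y_0+\sigma g/(2\sqrt D)$, where $g\sim\mathcal N(0,I_D)$ is independent of $y_0$. With probability $1-e^{-\Omega(D)}$, uniformly in large $\alpha$, we have $\frac12\le|y_0|\le2$ and $|g|\le2\sqrt D$. Fix such a $y_0$, and put $a_0=y_0/|y_0|$. For such $g$ we have $|y|\le3$, and $y/|y|$ lies within $4\sigma$ of $a_0$.

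Let $d(\cdot,\cdot)$ be the probability that two classifiers disagree at a point of the slab $|\langle a_0,x\rangle|\le12\sigma$. The slab has measure at most $10\sigma$. For unit teachers $a_1,a_2$ within $4\sigma$ of $a_0$, we claim that
$$d(a_1,a_2)\ge|a_1-a_2|/5.\tag{15}$$

To see this, let $x'$ be the projection of $x$ onto a three-dimensional space containing $a_0,a_1,a_2$. The two teachers disagree with probability at least $|a_1-a_2|/\pi$, and this event depends only on the direction of $x'$. Independently, $|x'|\le3$ with probability at least $2/3$. When both events occur, one of the two teachers disagrees with $a_0$, so $|\langle a_0,x\rangle|\le12\sigma$. This proves (15).

For $0<\zeta<1$, cover the class by $e(k+1)(20e/\zeta)^k$ balls of $d$-radius $\zeta\sigma$. Call a teacher *fitted* if some classifier in the class has error below $\zeta\sigma$ on it. A fitted teacher is within $d$-distance $2\zeta\sigma$ of a center. By (15), the fitted teachers near $a_0$ that share a center lie in a Euclidean ball of radius $20\zeta\sigma$ around one of them.

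If $y/|y|$ lies in such a ball and $|y|\le3$, then the component of $y$ orthogonal to that teacher has norm at most $60\zeta\sigma$. This has probability at most $(C_1\zeta)^{D-1}$, for an absolute constant $C_1$. The union bound over the centers is
$$e(k+1)(20e/\zeta)^k(C_1\zeta)^{D-1}\le e^{-D}$$
for large $D$, if $\zeta=e^{-C_2/(1-\kappa)}$ with $C_2$ a large absolute constant.

So $y/|y|$ or its negative is fitted with probability $e^{-\Omega(D)}$, uniformly in large $\alpha$. By (13), $a$ is fitted with probability $o(1)$ once $\alpha$ is large. Thus $\mathcal E_0\ge\zeta\sigma-o(1)$. As in Appendix D.2, Lemma 9(i) then gives $\liminf\mathcal E\ge\zeta\sigma/2$. ∎

## Appendix E: Proof of Proposition 6

A linear encoder retains at most a plane. If that plane has unit normal $\nu$, the average error is at least $\pi^{-1}\mathbb E|\langle a,\nu\rangle|$. By symmetry and Jensen's inequality, this is at least
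$$\frac{\max\{s|\nu_3|,\ \frac2\pi|(\nu_1,\nu_2)|\}}{\pi\sqrt{1+s^2}}\ge(1-O(s^2))\frac s\pi.$$
Write $x=(R\cos\chi,R\sin\chi,z)$. The linear rule $\operatorname{sgn}\cos(\chi-\varphi)$ has error $\pi^{-1}\arctan s\le s/\pi$. We improve on it.

Fix a small constant $\beta>0$. Choose $J$ divisible by four with $t=2\pi/J\in[\beta s/2,\beta s]$. Round $\chi$ and $\varphi$ to the nearest multiples $\bar\chi,\bar\varphi$ of $t$. Define
$$f(+)=3,\quad f(-)=1,\qquad g(+)=4,\quad g(-)=2.$$
When $\bar\chi\in[0,\pi)$, encode $x$ by the unit vector at angle $\bar\chi+tf(\operatorname{sgn}z)/10$. When $\bar\varphi+\pi/2\in[0,\pi)$, use the unit readout at angle $\bar\varphi+tg(v)/10$. Extend both as odd functions, of the input and of the teacher respectively.

Call $\bar\chi-\bar\varphi=\pm\pi/2$ modulo $2\pi$ a *tie*. Ties have probability $t/\pi$, and outside ties the new rule agrees with the linear rule.

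On a tie, $|\cos(\chi-\varphi)|\le t$. The true label therefore equals $\operatorname{sgn}(vz)$ unless $|z|\le\beta R$, which has conditional probability $O(\beta)$. The linear rule is independent of $vz$, so it is correct with conditional probability at most $1/2+O(\beta)$.

For the new rule, oddness reduces every tie to the case $\bar\chi=\bar\varphi+\pi/2\in[0,\pi)$. There it predicts $\operatorname{sgn}(g(v)-f(\operatorname{sgn}z))$. This equals $\operatorname{sgn}(vz)$ for three of the four sign pairs. The error therefore falls by at least
$$\frac t\pi\Big(\frac14-O(\beta)\Big),$$
which is a fixed positive fraction of $s/\pi$ when $\beta$ is small enough. ∎
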